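# Pseudo-Panel Event Studies with Time-Varying Matching Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-panel event studies match parents to childless people in repeated cross-sections. Their theory requires fixed matching variables, but applications rely on marital status, which often changes just before childbirth. This paper determines what cross-sections identify when births are unanticipated and the birth hazard depends only on current, time-varying covariates. A panel identifies every cohort-time effect in this setting. I characterize the cross-sectional identified set under any convex restrictions on each year's covariate flows. With finitely many covariate values and nondegenerate outcomes, an effect is point identified if and only if current covariates determine the panel's inverse-probability weight. With unrestricted flows, sharp bounds for any one calendar year follow from composing the ROC curves of the yearly birth models. Sharp bounds on arbitrary weighted sums over years are NP-hard to compute. If parallel trends also holds, a chained matching formula point identifies every effect without information on flows. Under the same assumptions, existing pseudo-panel estimators can have a bias that grows linearly in event time while showing exactly flat pre-trends.

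## 1 Introduction

Much of the international evidence on child penalties comes from repeated cross-sections. Kleven (2026) and Kleven, Landais and Leite-Mariante (2025) construct pseudo-panels by matching parents to childless respondents, called donors. Kim (2026) supplies identification and inference for this design when the matching variables do not change over time.

The matching variable that matters most in his application does change. Adding marital status moves the Korean employment penalty from 0.422 to 0.291. Yet among parents with an observed marriage year, 56% have their first child in that year or the next. A person who is married and childless five years after a parent's first birth may well have been single when that birth occurred. Marital status is thus a time-varying confounder. Standard adjustments for such confounders use covariate histories (Robins, 1986), which cross-sections lack.

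This paper asks what can be learned without the histories. I assume that births are unanticipated and that the birth hazard depends on current covariates alone. Covariates and outcomes may have arbitrary serial dependence, childbirth may affect later covariates, and treatment effects are unrestricted.

I first characterize the identified set. The characterization allows any convex restrictions on each year's flows between covariate values, so it covers fixed, irreversible and freely moving covariates. For finitely many covariate values and nondegenerate outcomes, I also give a necessary and sufficient condition for point identification. Fixed covariates satisfy it. Marital status generally does not, even when all marriage flows are known.

I then solve the problem in closed form for unrestricted flows. Each wave has a receiver operating characteristic (ROC) curve, which measures how well the covariates separate new parents from donors. A composition of these curves gives the identified set for a cohort's entire counterfactual distribution.

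Finally, I show that parallel trends, which Kim (2026) already assumes, restores point identification. The formula matches new parents to donors within each year and accumulates the resulting selection gaps, weighted by birth rates. It needs no information on covariate flows. Treating marital status as fixed gives a different answer, and I derive its bias when marriage is irreversible and precedes all births.

Several literatures are related. Fan, Sherman and Shum (2014) derive sharp bounds for a static treatment when outcomes and confounders appear in separate samples. Their rearrangement bounds are essentially the one-year case of Theorem 3. Cross and Manski (2002) and D'Haultfœuille, Gaillac and Maurel (2022) study regressions in unlinked samples. Fan and Manzanares (2017) and Botosaru and Gutierrez (2018) consider two-period designs with missing treatment status, and Sant'Anna and Xu (2023) allow compositional change when treatment groups are observed. Van den Berg and Vikström (2022) estimate long-run effects of dynamically assigned treatments with longitudinal data. The chained formula follows a group through successive cross-sections, as in Deaton (1985) and Moffitt (1993). Bellégo, Benatia and Dortet-Bernadet (2025) chain differences from short linked panels. To my knowledge, the identified set under sequential selection with unlinked waves has not been derived before.

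Section 2 presents the framework and the identification results. Section 3 discusses estimation, Section 4 gives extensions, and Section 5 concludes. Proofs are in the Supplementary Appendix. The numerical examples are illustrations, not estimates.

## 2 Framework and Identification

Consider people who are childless at date 0 and are surveyed in years $t=1,\dots,T$. The year of first birth is $F\in\{1,\dots,T,\infty\}$, with $\Pr(F=t)>0$ for each $t$. The realized outcome $Y_t$ is integrable, and $Y_t(\infty)$ is the untreated outcome. Let $Z_t$, with values in a Polish space $\mathcal Z$, be the matching variables a person would have in year $t$ with no earlier birth. Gender and other fixed characteristics may be conditioned on throughout or included in $Z_t$. The parameter of interest is

$$\mathrm{ATT}(f,t)=\mathbb E[Y_t-Y_t(\infty)\mid F=f],\qquad f\le t.$$

Wave $t$ reveals the joint distribution of the current outcome, the current covariates and the birth year, which is censored when $F>t$. The waves cover the same population and cannot be linked. I write $\mathbb E[\xi;B]$ for $\mathbb E[\xi\mathbf 1_B]$. The law of a variable *on* an event is its distribution restricted to that event, without normalization.

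**Assumption 1 (No Anticipation, NA).** *If $F>t$, then $Y_t=Y_t(\infty)$. If $F\ge t$, the recorded covariates equal $Z_t$.*

**Assumption 2 (Sequential Conditional Independence, SCI).** *Let $\omega=(Z_s,Y_s(\infty))_{s\le T}$. For every $t$,*

$$\Pr(F=t\mid F\ge t,\ \omega)=h_t(Z_t),\qquad \sup_z h_t(z)<1.$$

When $Z_t$ is fixed, these are distributional versions of the assumptions of Kim (2026). The data identify the following objects:

- the law $r_t$ of $Z_t$ on the risk set $\{F\ge t\}$;
- the hazard $h_t$ and the birth rate $\bar h_t=\Pr(F=t\mid F\ge t)$;
- the law $c_t=(1-h_t)r_t$ of $Z_t$ on the donor pool $\{F>t\}$;
- the distribution $G_t(\cdot\mid z)$ of $Y_t$ among donors with $Z_t=z$, and its mean $m_t(z)$.

The *flow* $J_t$ is the law of $(Z_t,Z_{t+1})$ on $\{F>t\}$. Only its marginals $c_t$ and $r_{t+1}$ are observed.

**Assumption 3 (Flow Restrictions, FR).** *For each $t<T$, $J_t$ belongs to a known convex set $\mathcal J_t$.*

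Fixed covariates correspond to flows on the diagonal. Other choices rule out particular transitions, cap the number of movers, or specify $J_t$ from outside data. Flows are *unrestricted* if $\mathcal J_t$ contains all finite measures.

**Remark 1 (Comparison with panel data).** Define

$$w_{f,t}=\frac{h_f(Z_f)}{\prod_{s=f}^{t}\{1-h_s(Z_s)\}}.$$

SCI gives $\Pr(F=f\mid\omega)=w_{f,t}\Pr(F>t\mid\omega)$. Hence, for bounded $g$ and for $g(y)=y$,

$$\mathbb E[g(Y_t(\infty));F=f]=\mathbb E[w_{f,t}\,g(Y_t);F>t].\tag{1}$$

A panel records $w_{f,t}$ for each donor and identifies every ATT. Cross-sections record it when $t=f$, so the effect in the birth year is identified. The difficulty concerns later years.

### 2.1 The Identified Set

Call a population *compatible* if it satisfies the maintained assumptions and generates the observed distribution in every wave. An identified set collects the values of a parameter over compatible populations. Fix a set $\mathcal T$ of years and let $\mathbf Y=(Y_t(\infty))_{t\in\mathcal T}$.

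**Theorem 1 (Identified Set).** *Let Assumptions 1–3 hold. A distribution $Q$ belongs to the identified set for the law of $(\mathbf Y,F)$ if and only if there are measures $\rho_s(dz,d\mathbf y)$ for $s\le T$ and $K_s(dz,dz',d\mathbf y)$ for $s<T$ such that:*

*(a) The $z$-marginal of $\rho_s$ is $r_s$. For $s\in\mathcal T$, its $(z,y_s)$-marginal is $r_s\otimes G_s$.*

*(b) The $(z,\mathbf y)$-marginal of $K_s$ is $(1-h_s)\rho_s$, its $(z',\mathbf y)$-marginal is $\rho_{s+1}$, and its $(z,z')$-marginal belongs to $\mathcal J_s$.*

*(c) $Q(d\mathbf y,F=s)$ is the $\mathbf y$-marginal of $h_s\rho_s$, and $Q(d\mathbf y,F=\infty)$ is that of $(1-h_T)\rho_T$.*

Covariate histories do not appear in these conditions. Conditional on $\mathbf Y$, the covariate process can be replaced by a Markov chain without changing the data or the target. The device goes back to Derman and Strauch (1966).

With a binary outcome, $k$ covariate values and finitely many linear flow restrictions, sharp bounds on any weighted sum of effects in the years $\mathcal T$ therefore solve a linear program with $O(2^{|\mathcal T|}Tk^2)$ variables. For a single year this is $O(Tk^2)$, although there are $k^T$ histories.

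The next theorem states when the bounds coincide. For finite $\mathcal Z$, call $(z_f,\dots,z_t)$ *admissible* if each step $(z_s,z_{s+1})$ has positive mass under some element of $\mathcal J_s$ with marginals $c_s$ and $r_{s+1}$.

**Theorem 2 (Point Identification).** *Let Assumptions 1–3 hold, with $\mathcal Z$ finite and $f<t$. Suppose $G_t(\cdot\mid z)$ is not a point mass for any $z$ with $c_t(z)>0$. Then $\mathrm{ATT}(f,t)$ is point identified if and only if $w_{f,t}$ is the same on any two admissible paths that end in the same state.*

The condition holds for fixed covariates. It also holds when marriage is irreversible and the matching variable is the date of marriage, recorded for those already married. It fails whenever two admissible paths into the same cell carry different weights, even if each $\mathcal J_s$ is a single known flow.

### 2.2 Closed-Form Bounds

Define the ROC curve of wave $s$ by

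$$R_s(a)=\max\big\{\mathbb E[\varphi(Z_s)\mid F=s]:\ 0\le\varphi\le1,\ \mathbb E[\varphi(Z_s)\mid F>s]\le a\big\}.$$

It is computed by sorting people by $h_s(Z_s)$ and plotting the cumulative share of new parents against that of donors. Fix a year $t$ and, for $f<t$, put

$$L_s(a)=\bar h_sR_s(a)+(1-\bar h_s)a,\qquad \Phi_{f,t}=R_f\circ L_{f+1}\circ\cdots\circ L_{t-1}.\tag{2}$$

Let $P_t=\mathbb E[G_t(\cdot\mid Z_t)\mid F\ge t]$. By SCI, this is the distribution of $Y_t(\infty)$ in the year-$t$ risk set. Denote its quantile function by $\xi_t$.

**Theorem 3 (Composition of ROC Curves).** *Let Assumptions 1 and 2 hold with unrestricted flows, and fix $t$.*

*(a) A distribution $Q$ is in the identified set for the law of $(Y_t(\infty),F)$ if and only if it has the observed cohort shares, agrees with the identified laws on $\{F=t\}$ and $\{F>t\}$, and satisfies*

$$Q(A\mid F=s)\le R_s\big(Q(A\mid F>s)\big)\quad\text{for all }s\ne t\text{ and all Borel }A.\tag{3}$$

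*(b) For $f<t$, the identified set for the distribution of $Y_t(\infty)$ given $F=f$ consists of the distributions $\nu$ with*

$$\nu(A)\le\Phi_{f,t}\big(P_t(A)\big)\quad\text{for all Borel }A.\tag{4}$$

*The same holds for the unconditional distribution of $Y_t(\infty)$, with $L_1\circ\cdots\circ L_{t-1}$ in place of $\Phi_{f,t}$.*

*(c) For $f<t$, the identified set for $\mathbb E[Y_t(\infty)\mid F=f]$ is*

$$\left[\int_0^1\xi_t(v)\,d\Phi_{f,t}(v),\ \int_0^1\xi_t(1-v)\,d\Phi_{f,t}(v)\right].\tag{5}$$

*One compatible population attains the upper endpoint for all $f<t$, and another attains all the lower endpoints.*

Part (a) describes what remains of the matching assumption when waves are unlinked. In every other year, the year-$t$ untreated outcome may predict births as well as that year's covariates do, but no better. Altonji, Elder and Taber (2005) assume a comparison of this kind between selection on unobservables and on observables. Here it is an exact consequence of the data structure.

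By part (c), averaging the bounds with nonnegative weights over the parents observed in one year gives sharp bounds on their average effect. For a binary outcome with $p=P_t(\{1\})$, the interval is

$$\big[\,1-\Phi_{f,t}(1-p),\ \Phi_{f,t}(p)\,\big].\tag{6}$$

For given $P_t$ and birth rates, higher ROC curves give wider bounds.

### 2.3 Matching on Marital Status

Theorem 3 lets covariates move freely. Identification can fail just as severely when all flows are known. In the *marriage model*, $Z_t\in\{0,1\}$ indicates marriage, the only flow restriction is that married childless people stay married, and $h_t(0)=0$. The last condition approximates the data of Kim (2026), in which 98.8% of new mothers are married. Define

$$q_{f,t}=\prod_{s=f+1}^{t}\frac{c_{s-1}(1)}{r_s(1)}.$$

This is the share of married donors in year $t$ who were already married in year $f$.

**Proposition 1 (Marital Status).** *In the marriage model, under Assumptions 1–3, the sharp bounds on $\mathbb E[Y_t(\infty)\mid F=f]$ are the means of the lowest and highest fractions $q_{f,t}$ of $G_t(\cdot\mid1)$. Each of the two bounds is attained simultaneously for all $f\le t\le T$.*

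These are trimming bounds of the type in Horowitz and Manski (1995). Here they remain sharp when averaged over years.

For an illustration, suppose one sixth of the population is married at date 0. Each year, 10% of the unmarried marry, and then 40% of the married childless have a child. One sixth of the donors are married in every year, and $q_{f,t}=(2/3)^{t-f}$. If two thirds of married donors work, the identified sets are as follows.

| Years since birth | 0 | 1 | 2 | 3 or more |
|---|---|---|---|---|
| Counterfactual employment rate | $2/3$ | $[1/2,1]$ | $[1/4,1]$ | $[0,1]$ |

A panel from this population would identify each entry exactly.

### 2.4 A Chained Pseudo-Panel

Long-run estimates thus need a further assumption. Parallel trends is enough.

**Assumption 4 (Parallel Trends, PT).** *For all $f<s\le T$,*

$$\mathbb E[Y_s(\infty)-Y_{s-1}(\infty)\mid F=f]=\mathbb E[Y_s(\infty)-Y_{s-1}(\infty)\mid F\ge s].$$

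This is implied by Assumption 1 of Kim (2026). Define the selection gap in year $s$ as the matched donor mean minus the unmatched donor mean:

$$\Delta_s=\mathbb E[m_s(Z_s)\mid F=s]-\mathbb E[Y_s\mid F>s].$$

**Theorem 4 (Chained Identification).** *Let Assumptions 1, 2 and 4 hold. Whatever the covariate flows, for all $f\le t\le T$,*

$$\mathrm{ATT}(f,t)=\mathbb E[Y_t\mid F=f]-\mathbb E[Y_t\mid F>t]-\Delta_f-\sum_{s=f+1}^{t}\bar h_s\Delta_s.\tag{7}$$

The term $\Delta_f$ removes the selection of cohort $f$ at birth. The sum removes the later drift of the donor pool, from which a share $\bar h_s$ with gap $\Delta_s$ departs in year $s$. Every match takes place within a single wave.

Write $\mathrm{ATT}^{ch}$ for the right side of (7). In the marriage model, treating marital status as fixed in the nonparametric estimator of Kim (2026) gives instead

$$\mathrm{ATT}^{np}(f,t)=\mathbb E[Y_t\mid F=f]-m_t(1).$$

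To compare the two, I allow marriage to have an effect $\beta$ of its own. Let

$$N_{f,t}=\sum_{s=f+1}^{t}\frac{r_s(1)-c_{s-1}(1)}{\Pr(F\ge s)}$$

be the cumulative marriage rate of the risk set.

**Proposition 2 (Bias from Treating Marital Status as Fixed).** *In the marriage model, let Assumptions 1–3 hold, and let Assumption 4 hold for $Y_s(\infty)-\beta Z_s$ in place of $Y_s(\infty)$. Then $\mathrm{ATT}=\mathrm{ATT}^{ch}+\beta N_{f,t}$. If also $m_s(1)-m_s(0)=\gamma$ for $f\le s\le t$, then*

$$\mathrm{ATT}^{np}-\mathrm{ATT}=(\gamma-\beta)N_{f,t}.$$

*In that case the ATT lies between $\mathrm{ATT}^{ch}$ and $\mathrm{ATT}^{np}$ whenever $\beta$ lies between $0$ and $\gamma$.*

Treating marital status as fixed thus attributes the whole gap between married and single donors to a causal effect of marriage. The chained formula attributes it to selection.

Pre-trends need not reveal the error. Continue the illustration, and let $M$ be the year of marriage. Among those married at date 0, let $\Pr(M=-j)=\frac13(\frac23)^j$ for $j\ge0$. This distribution of marriage durations reproduces itself every year. The mean of $M$ is therefore $t-2$ among married donors and $t+10$ among single donors. Set

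$$Y_t(\infty)=\lambda_t-\gamma M/12,$$

and let childbirth have a common effect $\pi(\tau)$ at event time $\tau\ge0$. Assumptions 1–4 hold, so (7) equals $\pi(\tau)$.

In the pseudo-panel regression, every pre-birth cell in year $t$ has mean $m_t(1)$, and every post-birth cell has mean $m_t(1)+\pi(\tau)+\gamma\tau/12$. Year and event-time effects fit these means exactly. With a full-rank design, all pre-birth coefficients are zero and the post-birth coefficients have bias $\gamma\tau/12$.

## 3 Estimation

With a fixed, finite set of cells, (7) is a smooth function of cell means and counts. The analytical inference in Proposition 2 of Kim (2026) then applies under his regularity conditions. With richer covariates, each matched mean is a standard cross-sectional functional, and doubly robust estimators (Chernozhukov et al., 2018) can be applied wave by wave.

The bounds are not smooth functions of the cell frequencies, because they sort cells by hazard. However, sorting by estimated hazards can only raise the sample ROC curve. This yields confidence intervals that are valid for any number of cells.

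Suppose $\mathcal Z$ is finite and the outcome is binary. Wave $s$ contains $n_s^1$ new parents and $n_s^0$ donors, with $n_s=n_s^0+n_s^1$. Let $\hat R_s$ be its sample ROC curve. For $f<t$, set $x=\frac12\log[\{6(t-f)+4\}/\alpha]$ and $e(n)=\sqrt{x/n}$. Define

$$R_s^+(a)=\min\{1,\ \hat R_s(a+e(n_s^0))+e(n_s^1)\},\qquad h_s^+=\min\{1,\ n_s^1/n_s+e(n_s)\},$$

setting either to one if a required group is empty. Form $\Phi^+$ from $R_s^+$ and $h_s^+$ as in (2).

In wave $t$, assign each person at risk the donor mean of his or her cell, and average these values. Call the result $\hat p^+$ if cells without donors receive one, and $\hat p^-$ if they receive zero. With $n_{tz}$ people at risk and $n_{tz}^0$ donors in cell $z$, let

$$p^\pm=\hat p^\pm\pm\Bigg\{e(n_t)+\Bigg(x\sum_{z:\,n_{tz}^0>0}\frac{n_{tz}^2}{n_t^2\,n_{tz}^0}\Bigg)^{1/2}\Bigg\},$$

truncated to $[0,1]$. If $n_t=0$, set $p^-=0$ and $p^+=1$.

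**Proposition 3 (Finite-Sample Coverage).** *In the setting of Theorem 3, with finite $\mathcal Z$ and a binary outcome, suppose each wave is an i.i.d. sample. For any sample sizes and any number of cells, $[1-\Phi^+(1-p^-),\ \Phi^+(p^+)]$ contains the interval (6) with probability at least $1-\alpha$. For a fixed population, its endpoints differ from those of (6) by $O_p(n^{-1/2})$, where $n$ is the smallest wave size.*

## 4 Extensions

### 4.1 Selection on Unobservables

Kim (2026) calls for a sensitivity analysis that relaxes conditional independence. Theorem 3 provides one, without parallel trends. Let $h_s(z)=\Pr(F=s\mid F\ge s,Z_s=z)$ be the observed hazard, with $\sup h_s<1$. Following Tan (2006), replace SCI by

$$\Gamma^{-1}\operatorname{odds}h_s(Z_s)\le\operatorname{odds}\Pr(F=s\mid F\ge s,\omega)\le\Gamma\operatorname{odds}h_s(Z_s)\tag{8}$$

for some $\Gamma\ge1$. Dorn and Guo (2023) give sharp bounds in the static version of this model, and Tan (2025) studies longitudinal versions with linked data.

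Let $o_s$ be the density of $Z_s$ among new parents relative to donors. Let $\Lambda$ be an independent variable equal to $\Gamma$ with probability $1/(1+\Gamma)$ and to $1/\Gamma$ otherwise. Put

$$R_s^\Gamma(a)=\min_{k\ge0}\big\{ka+\mathbb E[(o_s(Z_s)\Lambda-k)_+\mid F>s]\big\},$$

and form $\Phi^\Gamma_{f,t}$ as in (2). With $S=G_t((y,\infty)\mid Z_t)$, define

$$p^\Gamma(y)=\mathbb E\big[\{1-h_t(Z_t)\}S+h_t(Z_t)\min\{\Gamma S,\ 1-(1-S)/\Gamma\}\ \big|\ F\ge t\big].$$

**Proposition 4 (Sharp Sensitivity Bounds).** *Under Assumption 1 and (8), with unrestricted flows,*

$$\Pr(Y_t(\infty)>y\mid F=f)\le\Phi^\Gamma_{f,t}\big(p^\Gamma(y)\big).$$

*For fixed $t$, one compatible population attains equality for all $y$ and all $f<t$.*

Lower bounds follow by changing the sign of the outcome. Within a cell of fixed matching variables, $o_s=1$ and $R_s^\Gamma(a)=\min\{\Gamma a,\ 1-(1-a)/\Gamma\}$.

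### 4.2 Other Treatment Sequences

Suppose respondents report their history of a discrete treatment, which need not be absorbing. Fix a treatment sequence and let $F$ be the first departure from it. Interpret $Z_t$ and $Y_t(\infty)$ as the covariates and outcomes under that sequence. If the conditions of Theorem 3 hold in this interpretation, part (b) gives the identified set for the distribution that the g-formula of Robins (1986) would recover from a panel.

### 4.3 Pooling Calendar Years

Averages of the bounds (5) over years are valid, but they need not be sharp. Theorem 1 gives sharp bounds at a cost exponential in the number of years. For general weights, no polynomial-time method exists unless P = NP.

**Proposition 5 (Hardness of Pooled Bounds).** *Under Assumptions 1 and 2 with unrestricted flows, computing the sharp upper bound on $\sum_{f<t}a_{f,t}\mathrm{ATT}(f,t)$ is NP-hard. The input consists of $T$, the wave distributions and weights $a_{f,t}\ge0$. This holds even when the covariate and the outcome are binary.*

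The proof is a reduction from maximum cut, in the spirit of Altschuler and Boix-Adserà (2021). It does not settle the complexity for particular weights, such as those for one event time.

## 5 Conclusion

Under no anticipation and sequential conditional independence, matching on a time-varying variable identifies the effect in the birth year. Later effects are generally only bounded, and the bounds can become uninformative within a few years. Point identification returns if the survey records enough history to recover the donors' weights, or if parallel trends holds and the matches are chained.

For applied work, I suggest matching on the date of marriage where it is recorded. Otherwise, the chained estimate should be reported alongside the usual one. Under the conditions of Proposition 2, their difference shows how much of the estimated penalty depends on reading the gap between married and single donors as causal.

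# Supplementary Appendix

## A Technical Proofs

Each construction below specifies only $(\omega,F)$. To complete the population, draw the post-birth variables of wave $t$ from their observed distribution given $F$, and also given $Z_t$ when $F=t$. The assumptions do not restrict these variables.

### A.1 Proof of Theorem 1 (Identified Set)

*Necessity.* In a compatible population, let $\rho_s$ be the law of $(Z_s,\mathbf Y)$ on $\{F\ge s\}$, and let $K_s$ be the law of $(Z_s,Z_{s+1},\mathbf Y)$ on $\{F>s\}$. By SCI, $(Z_s,\mathbf Y)$ has law $h_s\rho_s$ on $\{F=s\}$ and $(1-h_s)\rho_s$ on $\{F>s\}$. Together with FR and $\{F>s\}=\{F\ge s+1\}$, this gives (b) and (c).

The $z$-marginal of $\rho_s$ is $r_s$ by definition. For $s\in\mathcal T$, NA shows that the $(z,y_s)$-marginal of $(1-h_s)\rho_s$ is $c_s\otimes G_s$. Dividing by $1-h_s$ gives (a).

*Sufficiency.* Disintegrate $K_s$ as $\{(1-h_s)\rho_s\}\otimes k_s(dz'\mid z,\mathbf y)$. Construct a population as follows, with independent randomization at each step.

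1. Draw $(Z_1,\mathbf Y)$ from $\rho_1$, which has mass one.
2. For $s<T$, draw $Z_{s+1}$ from $k_s(\cdot\mid Z_s,\mathbf Y)$.
3. For $s\notin\mathcal T$, draw $Y_s(\infty)$ from $G_s(\cdot\mid Z_s)$.
4. Draw uniforms $U_s$ and set $F=\min\{s:U_s<h_s(Z_s)\}$, with $\min\emptyset=\infty$.

SCI holds by step 4. Suppose $(Z_s,\mathbf Y)$ has law $\rho_s$ on $\{F\ge s\}$, as it does for $s=1$. Its law on $\{F>s\}$ is then $(1-h_s)\rho_s$. Given $(Z_s,\mathbf Y)$, the draw of $Z_{s+1}$ is independent of $\{F>s\}$. Thus $(Z_s,Z_{s+1},\mathbf Y)$ has law $K_s$ on that event. By (b), the flow lies in $\mathcal J_s$ and the induction continues.

By (a) and step 3, $(Z_s,Y_s(\infty))$ has law $c_s\otimes G_s$ on $\{F>s\}$, and $Z_s$ has law $h_sr_s$ on $\{F=s\}$. The population is therefore compatible, and (c) says that $(\mathbf Y,F)$ has law $Q$. $\square$

### A.2 Proof of Theorem 2 (Point Identification)

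In any compatible population, the paths of year-$t$ donors are almost surely admissible. If $w=w_{f,t}$ is a function of the final state on admissible paths, the right side of (1) is determined by the data.

For the converse, use convexity and finiteness to choose feasible flows $J_s$ that give positive mass to every admissible step. Let $Z$ be the Markov chain with initial law $r_1$ and transition probabilities $J_s(z,z')/c_s(z)$. Generate $F$ as in step 4 above. The same induction shows that this reproduces every $r_s$ and $J_s$. Since $h_s<1$, every admissible path has positive probability on $\{F>t\}$.

For $s\ne t$, draw $Y_s(\infty)$ from $G_s(\cdot\mid Z_s)$. Put

$$\tilde w=w-\mathbb E[w\mid Z_t,F>t],\qquad u_z(y)=\arctan y-\int\arctan y'\,G_t(dy'\mid z).$$

Given the covariate path, draw $Y_t(\infty)$ from the density $1+\epsilon\tilde w\,u_{Z_t}(y)$ with respect to $G_t(\cdot\mid Z_t)$. This is a probability density for small $|\epsilon|$. SCI continues to hold, because the draw uses only the path and independent noise. Since $\tilde w$ has mean zero among the donors in each cell, their outcome distribution remains $G_t$.

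Each such population is compatible. By (1), $\mathbb E[Y_t(\infty);F=f]$ is affine in $\epsilon$ with slope

$$\sum_z c_t(z)\operatorname{Var}(w\mid Z_t=z,F>t)\operatorname{Cov}_{G_t(\cdot\mid z)}(Y,\arctan Y).$$

Every covariance is positive by nondegeneracy. If two admissible paths with the same final state have different weights, one of the variances is positive. The ATT then varies with $\epsilon$. $\square$

### A.3 Proof of Theorem 3 (Composition of ROC Curves)

I use Blackwell's (1953) theorem for pairs of distributions. Let $(\mu_0,\mu_1)$ and $(\nu_0,\nu_1)$ be pairs on Polish spaces, and let $R$ be the ROC curve of the first pair. A Markov kernel carrying $\mu_i$ to $\nu_i$ for both $i$ exists if and only if

$$\int\varphi\,d\nu_1\le R\Big(\int\varphi\,d\nu_0\Big)\quad\text{for all measurable }0\le\varphi\le1.$$

It suffices to check indicators. To see this, write $\varphi=\int_0^1\mathbf 1\{\varphi>u\}\,du$ and apply Jensen's inequality to the concave function $R$.

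By the Neyman–Pearson lemma, $R_s(a)$ is the integral over $[0,a]$ of the decreasing rearrangement of the likelihood ratio $o_s(Z_s)$ among donors. This ratio is bounded because $\sup h_s<1$. Hence $R_s$ is concave, nondecreasing and Lipschitz, with $R_s(0)=0$ and $R_s(1)=1$. Each $L_s$ has these properties and is strictly increasing.

*Part (a).* For necessity, let $\varphi(z)=\Pr(Y_t(\infty)\in A\mid Z_s=z,F\ge s)$. By SCI, the two probabilities in (3) are the means of $\varphi(Z_s)$ among new parents and donors. The definition of $R_s$ gives (3).

For sufficiency, Blackwell's theorem gives, for each $s\ne t$, a kernel $\kappa_s(dy\mid z)$ carrying the covariate distributions of new parents and donors to $Q(\cdot\mid F=s)$ and $Q(\cdot\mid F>s)$. Set $\rho_s=r_s\otimes\kappa_s$ and $\rho_t=r_t\otimes G_t$. The measures $(1-h_s)\rho_s$ and $\rho_{s+1}$ have the same $y$-marginal $Q(dy,F>s)$. Let $K_s$ join them with $z$ and $z'$ independent given $y$. Theorem 1 then applies with $\mathcal T=\{t\}$.

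*Part (b).* Write $\Psi_s=L_s\circ\cdots\circ L_{t-1}$, with $\Psi_t$ the identity. Inequality (3) implies

$$Q(A\mid F\ge s)\le L_s\big(Q(A\mid F\ge s+1)\big),\qquad s<t.$$

Backward induction from $Q(\cdot\mid F\ge t)=P_t$ gives $Q(A\mid F\ge s)\le\Psi_s(P_t(A))$. One more use of (3) gives (4). This iteration is the one used for group privacy by Dong, Roth and Su (2022).

Conversely, take any kernel $\kappa(dy\mid v)$ on $[0,1]$ with $\int_0^1\kappa(\cdot\mid v)\,dv=P_t$. Define $Q^\kappa$ to have the observed cohort shares and

$$Q^\kappa(\cdot\mid F=s)=\int\kappa(\cdot\mid v)\,d\Phi_{s,t}(v),\qquad s<t.\tag{A.1}$$

Give cohort $t$ its identified distribution. Give every later cohort, including $F=\infty$, the outcome distribution of year-$t$ donors.

For $s>t$, (3) holds because $R_s(a)\ge a$. For $s<t$, we have $\Psi_s=\bar h_s\Phi_{s,t}+(1-\bar h_s)\Psi_{s+1}$. Backward induction therefore gives

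$$Q^\kappa(\cdot\mid F\ge s)=\int\kappa(\cdot\mid v)\,d\Psi_s(v),\qquad s\le t.$$

Fix $s<t$ and set $\varphi(u)=\kappa(A\mid\Psi_{s+1}^{-1}(u))$. Then

$$Q^\kappa(A\mid F=s)=\int_0^1\varphi(u)R_s'(u)\,du\le R_s\Big(\int_0^1\varphi(u)\,du\Big)=R_s\big(Q^\kappa(A\mid F>s)\big).$$

The inequality holds because $R_s'$ is nonincreasing and $0\le\varphi\le1$. By part (a), every $Q^\kappa$ is in the identified set.

Since $\Phi_{f,t}$ is concave, it is the ROC curve of the pair formed by the uniform distribution and $d\Phi_{f,t}$. If $\nu$ satisfies (4), Blackwell's theorem supplies a kernel $\kappa$ carrying this pair to $(P_t,\nu)$. By (A.1), $\nu$ is attained. The same argument with $\Psi_1$ proves the unconditional statement.

*Part (c).* Apply (4) to half-lines. It shows that $\nu$ lies stochastically between the distributions of $\xi_t(V)$ and $\xi_t(1-V)$, where $V$ has distribution function $\Phi_{f,t}$. This gives the bounds (5). The kernels $\delta_{\xi_t(v)}$ and $\delta_{\xi_t(1-v)}$ attain them in (A.1) and do not depend on $f$. Mixtures of the two kernels attain the intermediate values. $\square$

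### A.4 Proof of Proposition 1 (Marital Status)

Because $h_s<1$, the flow restriction implies that the untreated path $Z$ is almost surely nondecreasing. The weight $w_{f,t}$ is therefore a constant multiple of $\mathbf 1\{Z_f=1\}$. By (1), the counterfactual distribution is that of $Y_t$ among year-$t$ donors with $Z_f=1$. Their share of the married donors is

$$\frac{c_f(1)\prod_{s=f+1}^t\{1-h_s(1)\}}{c_t(1)}=q_{f,t},$$

since $1-h_s(1)=c_s(1)/r_s(1)$. The mean of a subgroup with this share lies between the stated trimmed means.

For sharpness, keep the true distribution of $(Z_1,\dots,Z_T,F)$, and let $M$ be the first survey year with $Z_s=1$. Redraw the untreated outcomes independently across years, given the covariate path. If $M>t$, draw from $G_t(\cdot\mid0)$. If $M\le t$, draw $V_t$ uniformly on $(q_{M-1,t},q_{M,t})$, with $q_{0,t}=0$, and take the $V_t$-quantile of $G_t(\cdot\mid1)$.

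Among married donors, $V_t$ is uniform on $(0,1)$, so the population is compatible. Among those with $M\le f$, it is uniform on $(0,q_{f,t})$. Every lower bound is thus attained. Using $1-V_t$ attains every upper bound. $\square$

### A.5 Proof of Theorem 4 (Chained Identification)

Write $\bar y_s=\mathbb E[Y_s\mid F>s]$. NA and SCI give

$$\mathbb E[Y_s(\infty)\mid F=s]=\bar y_s+\Delta_s,\qquad \mathbb E[Y_s(\infty)\mid F\ge s]=\bar y_s+\bar h_s\Delta_s.$$

The risk set in year $s$ is the donor pool of year $s-1$. Its untreated trend is therefore identified:

$$d_s:=\mathbb E[Y_s(\infty)-Y_{s-1}(\infty)\mid F\ge s]=\bar y_s+\bar h_s\Delta_s-\bar y_{s-1}.$$

By PT and telescoping,

$$\mathbb E[Y_t(\infty)\mid F=f]=\bar y_f+\Delta_f+\sum_{s=f+1}^td_s=\bar y_t+\Delta_f+\sum_{s=f+1}^t\bar h_s\Delta_s.$$

Subtracting this from $\mathbb E[Y_t\mid F=f]$ gives (7). $\square$

### A.6 Proof of Proposition 2 (Bias from Treating Marital Status as Fixed)

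Let $b_s=\mathbb E[Z_s-Z_{s-1}\mid F\ge s]$, so that $N_{f,t}=\sum_{s=f+1}^tb_s$. The counterfactual used by $\mathrm{ATT}^{ch}$ is $m_f(1)+\sum_{s=f+1}^td_s$.

On $\{F=f\}$, $Z_s=1$ for all $s\ge f$. The modified PT assumption thus makes the true counterfactual $m_f(1)+\sum_{s=f+1}^t(d_s-\beta b_s)$. This proves the first claim.

If the gap is constant, then $m_s(z)=m_s(1)-\gamma(1-z)$, and hence $d_s=m_s(1)-m_{s-1}(1)+\gamma b_s$. The chained counterfactual is then $m_t(1)+\gamma N_{f,t}$, so $\mathrm{ATT}^{np}=\mathrm{ATT}^{ch}+\gamma N_{f,t}$. The remaining claims follow. $\square$

### A.7 Proof of Proposition 3 (Finite-Sample Coverage)

For $f\le s<t$, order the cells by their true hazards. Massart's (1990) inequality states that an empirical distribution function based on $n$ draws has uniform error above $e(n)$ with probability at most $2e^{-2x}$. Apply it to new parents and to donors in this ordering, conditional on the group sizes. Hoeffding's inequality gives the same probability bound for $|n_s^1/n_s-\bar h_s|>e(n_s)$.

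Suppose none of these errors occurs. An optimal $\varphi$ in the definition of $R_s(a)$ is a mixture of two threshold rules in the true ordering. Its sample mean is therefore at most $a+e(n_s^0)$ among donors and at least $R_s(a)-e(n_s^1)$ among parents. Hence $R_s\le R_s^+$. Since $R_s(a)\ge a$ and $\bar h_s\le h_s^+$,

$$L_s(a)\le a+h_s^+\{R_s^+(a)-a\}.$$

Monotonicity now gives $\Phi_{f,t}\le\Phi^+$.

In wave $t$, apply Hoeffding's inequality twice. First apply it to the average of $m_t(Z_t)$ over the people at risk. Then, conditional on cells and birth indicators, apply it to the weighted average of donor outcomes, whose squared weights sum to $\sum_zn_{tz}^2/(n_t^2n_{tz}^0)$. Cells without donors have $0\le m_t(z)\le1$. Thus $p^-\le p\le p^+$ outside an event of probability $4e^{-2x}$.

The total failure probability is at most $\{6(t-f)+4\}e^{-2x}=\alpha$. This proves coverage.

For a fixed population, the sample cell frequencies have total error $O_p(n^{-1/2})$. This bounds the error in the mean of every $\varphi$ at once. Because $R_s$ is Lipschitz, $\sup_a|R_s^+(a)-R_s(a)|=O_p(n^{-1/2})$. Every cell with positive mass contains of order $n$ donors with probability tending to one, so $p^\pm-p=O_p(n^{-1/2})$. The same rate holds for $h_s^+-\bar h_s$. Composing finitely many Lipschitz maps preserves the rate. $\square$

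### A.8 Proof of Proposition 4 (Sharp Sensitivity Bounds)

Write $Y=Y_t(\infty)$. Averaging the hazards in (8) shows that the same bounds hold conditional on $(Z_s,Y)$. By Bayes' rule, the distribution of $Y$ given $(Z_s,F=s)$ has a density $\lambda\in[1/\Gamma,\Gamma]$ relative to its distribution given $(Z_s,F>s)$. Set $\lambda=1$ where $h_s=0$.

Given $Z_s$, both $\lambda$ and $\Lambda$ have mean one among donors, and $\Lambda$ lies on the endpoints of $[1/\Gamma,\Gamma]$. Let $a=\Pr(Y\in A\mid F>s)$. For every $k\ge0$, convexity gives

$$\Pr(Y\in A\mid F=s)\le ka+\mathbb E[(o_s\lambda-k)_+\mid F>s]\le ka+\mathbb E[(o_s\Lambda-k)_+\mid F>s].$$

Thus (3) holds with $R_s^\Gamma$. At $s=t$, the bounds on $\lambda$ give $\Pr(Y>y\mid F\ge t)\le p^\Gamma(y)$. The iteration in A.3 proves the inequality.

For sharpness, augment the wave distributions with a covariate $\Lambda_s$. Among donors, give it the distribution of $\Lambda$ conditional on $Z_s$. Let the birth odds be $\Lambda_s\operatorname{odds}h_s(Z_s)$. In wave $t$, assign $\Lambda_t=\Gamma$ to the top fraction $1/(1+\Gamma)$ of donor outcomes given $Z_t$, breaking ties at random.

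Since $\mathbb E\Lambda=1$, dropping the added covariate returns the observed distributions. The augmented waves have likelihood ratios $o_s\Lambda_s$, and hence ROC curves $R_s^\Gamma$. Their year-$t$ risk set has outcome survival function $p^\Gamma$.

The construction in A.3 uses only the wave distributions. It yields a population that satisfies SCI for the augmented covariates and attains all the upper bounds. After the added covariates are dropped, each conditional hazard is an average of values allowed by (8), so (8) holds. $\square$

### A.9 Proof of Proposition 5 (Hardness of Pooled Bounds)

Take a graph on $\{1,\dots,T\}$ with edge set $E$ and maximum cut $C^*$. Computing $C^*$ is NP-hard. Set $\epsilon=1/(10T^3)$. Let $Z_s$ be uniform on $\{0,1\}$ in each risk set, with $h_s(z)=\epsilon z$. Donors have $Y_s=Z_s$, and parents have $Y_s=0$.

Choose $a_{f,t}=\Pr(F=f)$ on edges $f<t$, and zero otherwise. The weighted sum of ATTs is $-\epsilon\Theta$, where

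$$\Theta=\sum_{(f,t)\in E}\mathbb E[Z_fZ_t;F\ge f].$$

In any compatible population, $\Pr(F\le T)\le\epsilon T$, so $|\mathbb EZ_s-\frac12|\le\epsilon T$. The identity $2Z_fZ_t=Z_f+Z_t-\mathbf 1\{Z_f\ne Z_t\}$ gives

$$\Big|\Theta-\tfrac12\{|E|-\mathbb E\operatorname{cut}(Z)\}\Big|\le2\epsilon T|E|,$$

where $\operatorname{cut}(Z)\le C^*$ counts the edges whose endpoints differ.

Now let $Z^*$ be a maximum cut or its complement, with equal probabilities. Construct $Z_s$ and births recursively. In the year-$s$ risk set, the share with $Z_s^*=1$ is within $\epsilon T$ of one half. Obtain $Z_s$ by flipping the overrepresented value of $Z_s^*$ with the probability that restores balance, which is at most $2\epsilon T$. Apply this independent flip to everyone, whether or not they are at risk.

The resulting population is compatible, and $\mathbb E\operatorname{cut}(Z)\ge C^*-4\epsilon T|E|$. Therefore

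$$\Big|\inf\Theta-\tfrac12(|E|-C^*)\Big|\le4\epsilon T|E|\le\tfrac15.$$

The sharp upper bound thus determines the integer $C^*$. $\square$
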